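# Minimization of Transformed $L_1$ Penalty: Exact Thresholding and Global Solutions for Correlated Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thresholding formula of Zhang and Xin gives the global minimizer of least squares with the transformed $l_1$ (TL1) penalty when the columns of the matrix are orthogonal. We extend exact thresholding to balanced Gram matrices, whose off-diagonal entries are nonpositive after sign changes of the columns. The data, the condition number and both penalty parameters are arbitrary. For $N$ independent columns, the global minimizer along a monotone line of data is governed by $2N$ thresholds. Away from them it is unique and has a necessary and sufficient thresholding representation. The thresholds, the minimizer and the optimal value are computable in time polynomial in the input length and the number of digits required. The extension is sharp in two respects. A formula in radicals exists only for diagonal Gram matrices, and one pair of columns violating the sign condition can make the problem NP-hard.

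**Keywords:** Transformed $l_1$ penalty, thresholding representation, global minimization, Stieltjes matrices, Galois groups.

## I. Introduction

A thresholding formula is valuable because it returns the global minimizer of a non-convex problem. Zhang and Xin [1] found such a formula for the TL1 penalty $P_a$, valid for all parameters. It solves

$$\min_{x\in\mathbb R^N}\ C(x)=\tfrac12\|Ax-y\|^2+\lambda P_a(x)\tag{1.1}$$

when $A^TA$ is diagonal. For other matrices they derive a fixed point equation, which is necessary for optimality but not sufficient. They also give an iteration, called DFA, whose limit points satisfy that equation.

Bounded DFA sequences converge to stationary points by the general theory in [2]. Global optimality is harder. Least squares with a concave penalty is NP-hard in general [3], and the guarantees in [4] require conditions such as sparse convexity. Proximal maps in certain non-diagonal metrics can be computed for convex penalties [5].

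The closest earlier work concerns Gram matrices with nonpositive off-diagonal entries. For these, the $l_0$ problem is solvable in polynomial time [6, 7], using the fact that it becomes convex once the support is fixed. TL1 lacks this property. For folded concave penalties, [8] computes stationary solutions. General submodular methods [9, 10] find an $\varepsilon$-minimizer, but their cost is polynomial in $1/\varepsilon$ and in a Lipschitz constant. It is therefore exponential in the number of digits; see the discussion in [11].

In this paper we extend the thresholding theorem of [1] from diagonal to balanced Gram matrices (Theorem 3.1). We compute the thresholds and the global minimizer at a cost polynomial in $\log(1/\varepsilon)$, and initialize DFA so that it converges linearly to this minimizer (Theorem 4.1). No convexity, incoherence or sparsity is assumed. Together with two converse results, this gives the following picture.

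| Gram matrix | Global TL1 solution |
|---|---|
| diagonal | formula in radicals [1] |
| positive definite, not diagonal | no formula in radicals |
| balanced | polynomial time |
| balanced except for one pair of entries | NP-hard |

Several ingredients are borrowed. Monotonicity of minimizers is due to Topkis [12]. A negative fourth derivative was used in [13] to prove nondegeneracy of $l_p$ minimizers. Cells on which reflected steps remain feasible are used for integer quadratic programs in [14]. We combine the ellipsoid approach to submodular minimization [15] with the accumulation of implications from [16] and a subadditivity argument from [17].

Section II fixes notation. Section III proves the representation, and Section IV gives the algorithm. Section V states the converse results, which are proved in the appendices.

## II. Overview of the TL1 Problem

For $a,\lambda>0$, let

$$\rho_a(s)=\frac{(a+1)|s|}{a+|s|},\qquad P_a(x)=\sum_i\rho_a(x_i),\qquad c=\lambda a(a+1).$$

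For $s\ne0$ and $u=a+|s|$,

$$\lambda\rho_a'(s)=c\,\mathrm{sgn}(s)u^{-2},\qquad \lambda\rho_a''(s)=-2cu^{-3},\qquad \lambda\rho_a''''(s)=-24cu^{-5}.\tag{2.1}$$

The thresholding theorem of [1] states that $\frac12(s-w)^2+\nu\rho_a(s)$ is minimized at $0$ if $|w|\le t^*(\nu)$, and at

$$g_\nu(w)=\mathrm{sgn}(w)\Big\{\tfrac23(a+|w|)\cos\tfrac\varphi3-\tfrac{2a}3+\tfrac{|w|}3\Big\},\qquad \varphi=\arccos\Big(1-\tfrac{27\nu a(a+1)}{2(a+|w|)^3}\Big),$$

if $|w|\ge t^*(\nu)$. Here $t^*(\nu)=\nu(a+1)/a$ for $\nu\le a^2/(2(a+1))$, and $t^*(\nu)=\sqrt{2\nu(a+1)}-a/2$ otherwise. There are no other minimizers. We denote the set of minimizers by $\mathrm{prox}_\nu(w)$.

DFA applies $\mathrm{prox}_{\lambda\mu}$ entrywise to $x^n+\mu A^T(y-Ax^n)$. It does not increase $C$ when $0<\mu<\|A\|^{-2}$ [1].

Put $Q=A^TA$, $b=A^Ty$, and

$$F_t(x)=\tfrac12x^TQx-(b+t\mathbf 1)^Tx+\lambda P_a(x).$$

Then $F=F_0$ differs from $C$ by a constant. An *$\varepsilon$-minimizer* is a point whose value is within $\varepsilon$ of the minimum. Every minimizer of $F_t$, with support $S$, satisfies

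$$(b+t\mathbf 1-Qx)_i=\lambda\rho_a'(x_i)\quad(i\in S),\tag{2.2}$$

$$|(b+t\mathbf 1-Qx)_i|\le c/a^2\quad(\text{all } i).\tag{2.3}$$

The Hessian on the support is $H(x)=Q_{SS}-2c\,\mathrm{diag}\big((a+|x_i|)^{-3}\big)_{i\in S}$.

The *graph* of $Q$ joins $i\neq j$ when $Q_{ij}\ne0$. We call $Q$ *balanced* if there are signs $\sigma_i$ with $\sigma_i\sigma_jQ_{ij}\le0$ for all $i\ne j$. A graph search finds such signs. Tridiagonal matrices are balanced, as is every matrix whose graph is a forest. So is the Gram matrix of the denoising model

$$\tfrac12\|x-y\|^2+\tfrac12\sum_{i<j}\omega_{ij}(x_i-x_j)^2+\lambda P_a(x),\qquad \omega_{ij}\ge0.\tag{2.4}$$

Since $\rho_a$ is even, we absorb the signs into $A$ and assume $Q_{ij}\le0$ for $i\neq j$ whenever $Q$ is balanced. Then $F_t$ is submodular:

$$F_t(x\vee x')+F_t(x\wedge x')\le F_t(x)+F_t(x'),\tag{2.5}$$

where $\vee$ and $\wedge$ denote entrywise maximum and minimum.

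The fixed point equation of [1] does not identify the minimizer even in this class. In (2.4), take $N=2$, $a=\lambda=1$, $\omega_{12}=4$ and $y=(\frac74,\frac74)$. Then $0$ is a DFA fixed point for every admissible $\mu$. However, $\frac74>t^*(1)=\frac32$, so both entries of the minimizer equal $g_1(\frac74)>0$.

In algorithmic statements the data are rational. *Polynomial time* means deterministic time polynomial in their bit length and in $\log(1/\varepsilon)$.

**Lemma 2.1.** *For every $A$, problem (1.1) has a minimizer. For rational data, one can compute $R$ and $L$ of polynomial bit length such that $[-R,R]^N$ contains a minimizer and $F$ is $L$-Lipschitz there in the maximum norm.*

*Proof.* Suppose $0\neq h\in\ker A$ is supported in the support of $x$. The function $P_a(x+sh)$ is concave and nonnegative on the maximal interval around $s=0$ on which no entry changes sign. It therefore attains its minimum at a finite endpoint, where the support is smaller.

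We may thus restrict to vectors whose supports index independent columns. If also $C(x)\le C(0)$, then $\|Ax\|\le2\|y\|$, and Cramer's rule gives $R$. Formula (2.1) gives $L$. ∎

## III. Thresholding Representation of Global Solutions

### A. Curvature and comparison

**Lemma 3.1.** *Let $A$ be arbitrary. Let $x$ minimize $F_t$, with nonzero entries of modulus in $[r,R]$, where $r>0$. Put*

$$\gamma=\frac{2cr^2}{N(a+R)^5}.$$

1. *$H(x)\succeq\gamma I$.*
2. *If $x'$ has the same signs as $x$, satisfies (2.2) at $t'$, and has $H(x')\succeq0$, then $\|x-x'\|\le2\sqrt N\,|t-t'|/\gamma$.*

*Proof.* 1) Let $h$ be supported in $S$ with $\|h\|=r$, and put $u_i=a+|x_i|$. Then

$$0\le F_t(x+h)+F_t(x-h)-2F_t(x)=h^TQh-2c\sum_{i\in S}\frac{h_i^2}{u_i(u_i^2-h_i^2)}.$$

Each summand is at least $h_i^2/u_i^3+h_i^4/u_i^5$, and $\sum h_i^4\ge r^4/N$. Hence $h^TH(x)h\ge\gamma r^2$.

2) Since $-u^{-3}$ is concave, $H((1-s)x+sx')\succeq(1-s)\gamma I$ for $0\le s\le1$. Integrating along the segment and using (2.2) gives

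$$\tfrac\gamma2\|x'-x\|^2\le(t'-t)\mathbf 1^T(x'-x).\qquad∎$$

**Lemma 3.2.** *Let $Q\succ0$ be balanced and $s<t$. If $x$ is an $\varepsilon$-minimizer of $F_s$ and $x'$ is an $\varepsilon'$-minimizer of $F_t$, then*

$$\sum_i(x_i-x_i')_+\le\frac{\varepsilon+\varepsilon'}{t-s}.$$

*In particular, exact minimizers satisfy $x\le x'$.*

*Proof.* By (2.5),

$$F_s(x\wedge x')+F_t(x\vee x')\le F_s(x)+F_t(x')-(t-s)\sum_i(x_i-x_i')_+.$$

The left side is at least $\min F_s+\min F_t$. ∎

### B. Thresholding for balanced matrices

Define

$$T=\|b\|_\infty+\frac c{a^2},\qquad q=\max_iQ_{ii},\qquad w_i(x,t)=\frac1{Q_{ii}}\Big(b_i+t-\sum_{j\ne i}Q_{ij}x_j\Big).$$

**Theorem 3.1.** *Let $Q\succ0$ be balanced, and let $b\in\mathbb R^N$ and $a,\lambda>0$ be arbitrary. There are thresholds $t_i^-\le t_i^+$ in $[-T,T]$ such that the following holds for every $t$ outside $\Theta=\{t_i^\pm:1\le i\le N\}$.*

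1. *$F_t$ has a unique global minimizer $x(t)$, and*

$$x_i(t)=\begin{cases}g_{\lambda/Q_{ii}}\big(w_i(x(t),t)\big)<0,&t<t_i^-,\\ 0,&t_i^-<t<t_i^+,\\ g_{\lambda/Q_{ii}}\big(w_i(x(t),t)\big)>0,&t>t_i^+.\end{cases}\tag{3.1}$$

2. *A vector $x$ equals $x(t)$ if and only if it has the signs in (3.1), its nonzero entries satisfy $x_i\in\mathrm{prox}_{\lambda/Q_{ii}}(w_i(x,t))$, and $H(x)\succeq0$.*
3. *The map $x(\cdot)$ is nondecreasing and real analytic on $\mathbb R\setminus\Theta$.*

For diagonal $Q$, the thresholds are $t_i^\pm=-b_i\pm Q_{ii}\,t^*(\lambda/Q_{ii})$, and (3.1) is the formula of [1].

*Proof.* 1) A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. By (2.3), all entries of a minimizer are therefore positive for $t>T$ and negative for $t<-T$. Set

$$t_i^+=\inf\{t:\text{some minimizer of }F_t\text{ has }x_i>0\},$$
$$t_i^-=\sup\{t:\text{some minimizer of }F_t\text{ has }x_i<0\}.$$

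By Lemma 3.2, every minimizer has $x_i>0$ when $t>t_i^+$, and $x_i<0$ when $t<t_i^-$. Hence $t_i^-\le t_i^+$, and all minimizers at $t\notin\Theta$ have the signs in (3.1). Lemma 3.1 with $t'=t$ gives uniqueness.

Minimality in the single variable $x_i$ means $x_i\in\mathrm{prox}_{\lambda/Q_{ii}}(w_i(x,t))$. This proves (3.1).

2) Necessity follows from part 1 and Lemma 3.1(1). Conversely, the stated conditions imply (2.2), so Lemma 3.1(2) gives $x=x(t)$.

3) Lemma 3.2 gives monotonicity, and Lemma 3.1(2) gives continuity off $\Theta$. Since $H(x(t))\succ0$, the analytic implicit function theorem applies to (2.2). ∎

The algorithm will need a quantitative version.

**Lemma 3.3.** *Assume the hypotheses of Theorem 3.1.*

1. *Every minimizer of $F_s$ has $x_i\ge(s-t_i^+)/q$ if $s>t_i^+$, and $x_i\le(s-t_i^-)/q$ if $s<t_i^-$.*

*Now let $\mathrm{dist}(t,\Theta)\ge2\delta$ with $0<\delta\le1$. Define $\gamma$ as in Lemma 3.1 with $r=\delta/q$ and $R=\sqrt N\|Q^{-1}\|(T+|t|+1)$. Put $\Lambda=1+2\sqrt N/\gamma$.*

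2. *If $x_i(t)=0$, then $|(b+t\mathbf 1-Qx(t))_i|\le c/a^2-\delta$.*
3. *For $0<s\le\delta$, every $s^2$-minimizer $\tilde x$ of $F_t$ satisfies $\|\tilde x-x(t)\|_\infty\le\Lambda s$.*

*Proof.* 1) Let $x'\le x$ be minimizers at $s'$ and $s$, where $t_i^+<s'<s$. Subtract the equations (2.2). The off-diagonal terms and the increment of $\rho_a'$ are nonpositive, so $Q_{ii}(x_i-x_i')\ge s-s'$. Now use $x_i'>0$ and let $s'\downarrow t_i^+$. The other case is symmetric.

2) On $[t-\delta,t+\delta]$, the residual $b_i+s-\sum_{j\ne i}Q_{ij}x_j(s)$ grows at rate at least $1$ and obeys (2.3).

3) Lemma 3.2 gives $x(t-s)-s\mathbf 1\le\tilde x\le x(t+s)+s\mathbf 1$. Part 1 and (2.3) justify the values of $r$ and $R$. Apply Lemma 3.1(2) to $x(t)$ and $x(t\pm s)$. ∎

### C. Representation for arbitrary sensing matrices

For a balanced $V\succ0$, put $\|x\|_V^2=x^TVx$ and

$$\mathcal G_V(z)=\arg\min_x\big\{\tfrac12\|x-z\|_V^2+\lambda P_a(x)\big\}.$$

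This is the operator described by Theorem 3.1.

**Corollary 3.1.** *Let $A$ be arbitrary and $V\succeq A^TA$. Every minimizer of (1.1) satisfies*

$$x\in\mathcal G_V\big(x+V^{-1}A^T(y-Ax)\big).\tag{3.2}$$

*The solution set of (3.2) shrinks or stays the same as $V$ decreases. If $V=A^TA$ is admissible, that choice gives exactly the global minimizers.*

*Proof.* After completing the square, (3.2) reads

$$C(x)\le C(x')+\tfrac12(x'-x)^T(V-Q)(x'-x)\quad\text{for all }x'.\qquad∎$$

The representation of [1] corresponds to $V=I/\mu$.

## IV. A Global TL1 Algorithm

### A. Minimization on cells

Write $E=F-\min F$. The objective need not be convex on any fixed support. The following inequality, valid for every $A$, takes the place of convexity.

**Lemma 4.1.** *Let $m\ge2$ and $m|h_i|\le|x_i|$ for all $i$. With the gradient taken on the support of $x$,*

$$E(x+h)\ge(1-m^{-2})\big(E(x)+\nabla F(x)^Th\big).$$

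*Proof.* On $[-m,m]$, the function $\phi(s)=E(x+sh)$ is smooth and nonnegative, and $\phi''''\le0$ by (2.1). Its divided difference at the nodes $-m,0,0,1,m$ is therefore nonpositive:

$$\frac{\phi(-m)}{2m^3(m+1)}+\frac{\phi(m)}{2m^3(m-1)}+\frac{\phi(0)+\phi'(0)}{m^2}-\frac{\phi(1)}{m^2-1}\le0.$$

Drop the first two terms. ∎

We use the central-cut ellipsoid method [15, Section 3.2] in the following form.

**Cutting plane principle.** *Let $\Pi$ be a nonempty rational polytope given by inequalities, and let $0<\zeta<1$. Suppose an oracle returns a rational vector $d(z)$ at each rational $z\in\Pi$. In oracle time polynomial in the size of $\Pi$ and in $\log(1/\zeta)$, one can query points so that the following holds. For every $z^*\in\Pi$, there are a queried $z$ and a point $z'\in(1-\zeta)z^*+\zeta\Pi$ with $d(z)^T(z'-z)\ge0$.*

To see this, work in the affine hull of $\Pi$. Cut with a violated inequality at centers outside $\Pi$, and with $d(z)$ at centers inside. Stop if $d(z)$ is orthogonal to the hull, in which case the claim is immediate. Otherwise continue until the volume is below $\zeta^{\dim\Pi}\mathrm{vol}\,\Pi$. Some point of the shrunken copy has then been removed, necessarily by an oracle cut.

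Take $R,L$ from Lemma 2.1, and choose the least $J\ge1$ with $2^{-J}RL\le\varepsilon/(6N^2)$. Put

$$m=54N^3J,\qquad K=2Jm.$$

Divide each interval $\pm[2^{-j}R,2^{1-j}R]$, $1\le j\le J$, into $m$ equal closed parts. List these parts and the singleton $\{0\}$ from left to right as $I_0,\dots,I_K$. For $k\in\{0,\dots,K\}^N$, define

$$B_k=\prod_iI_{k_i},\qquad v(k)=\min_{B_k}E\ge0.$$

Setting the entries of a minimizer with modulus below $2^{-J}R$ to zero shows that

$$\min v\le\varepsilon/(6N^2).\tag{4.1}$$

**Lemma 4.2.** *Given $k$ and a rational $U\ge\max(v(k),\varepsilon)$, one can find $x^k\in B_k$ with $E(x^k)\le v(k)+3U/m^2$ in polynomial time.*

*Proof.* Apply the cutting plane principle with $\Pi=B_k$, $d=\nabla F$ and $2RL\zeta\le U/m^2$. Let $z^*$ minimize $F$ on $B_k$. Any two points of $B_k$ satisfy the hypothesis of Lemma 4.1, so the resulting pair obeys

$$(1-m^{-2})E(z)\le E(z')\le v(k)+U/m^2.$$

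Thus $E(z)\le v(k)+2U/(m^2-1)\le v(k)+3U/m^2$. Return the queried point with the least value of $F$. ∎

### B. Search over cells

Now let $Q$ be balanced. If $x\in B_k$ and $x'\in B_{k'}$, then $x\vee x'\in B_{k\vee k'}$ and $x\wedge x'\in B_{k\wedge k'}$. So $v$ is submodular by (2.5). Since $v\ge0$,

$$v(k\vee k')\le v(k)+v(k'),\qquad v(k\wedge k')\le v(k)+v(k').\tag{4.2}$$

We consider index sets $\mathcal L$ defined by implications

$$k_i\ge p\ \Longrightarrow\ k_j\ge p',\qquad 0\le p,p'\le K+1.$$

These include bounds on single coordinates. Every such set is closed under $\vee$ and $\wedge$.

**Lemma 4.3.** *Suppose $v\le U$ on $\mathcal L$, where $U\ge\varepsilon$. In polynomial time one can either detect that $\mathcal L$ is empty, or find $k\in\mathcal L$ and $x\in B_k$ with*

$$E(x)\le\min_{\mathcal L}v+U/(6N^2).$$

*Proof.* Identify $k$ with the set $\{(i,p):1\le p\le k_i\}$ and with its indicator vector. Define $\Pi$ by

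$$1=z_{i,0}\ge z_{i,1}\ge\dots\ge z_{i,K+1}=0,$$

together with $z_{i,p}\le z_{j,p'}$ for each implication. Every $z\in\Pi$ is the average of its level sets $\{z>\theta\}$, $0\le\theta<1$, and these belong to $\mathcal L$. Thus $\Pi=\mathrm{conv}\,\mathcal L$, and linear programming detects emptiness.

Given $z\in\Pi$, extend its level sets to a maximal chain $k^0<\dots<k^l$ in $\mathcal L$, where $l\le NK$. This takes polynomial time by following the implications.

Each $k\in\mathcal L$ either contains or avoids $D_s=k^s\setminus k^{s-1}$, since otherwise $k^{s-1}\vee(k\wedge k^s)$ would refine the chain. So every $z'\in\Pi$ has a constant value $z'_s$ on $D_s$. Define

$$\ell_z(z')=v(k^0)+\sum_{s=1}^l\big(v(k^s)-v(k^{s-1})\big)z_s'.$$

For $k\in\mathcal L$, the difference $v(k\wedge k^s)-v(k\wedge k^{s-1})$ vanishes if $k$ avoids $D_s$. Otherwise it is at least $v(k^s)-v(k^{s-1})$, by submodularity. Summing gives $\ell_z\le v$ on $\mathcal L$, with equality on the chain. Since $z$ is a convex combination of chain elements, $\ell_z(z)\ge\min_sv(k^s)$.

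Let $\alpha=3U/m^2$. Define $d(z)$ by replacing the slopes of $\ell_z$ with $F(x^{k^s})-F(x^{k^{s-1}})$, computed by Lemma 4.2. Each slope changes by at most $\alpha$.

Apply the cutting plane principle with $\zeta=3/m^2$ and with $z^*$ a minimizer of $v$ on $\mathcal L$. For the resulting pair,

$$\min_sv(k^s)\le\ell_z(z)\le\ell_z(z')+NK\alpha\le\min_{\mathcal L}v+\zeta U+NK\alpha.$$

The best computed point therefore exceeds $\min_{\mathcal L}v$ by at most

$$(NK+2)\alpha\le9NJU/m=U/(6N^2).\qquad∎$$

The lemma works because the error on a cell is of order $m^{-2}$, while the number of errors that accumulate is only of order $m$. The algorithm now halves $U$ repeatedly on a fixed grid.

> **Algorithm 1: Global TL1 minimization**
>
> **Initialize:** $\mathcal L=\{0,\dots,K\}^N$ and $U=\max(2RL,2\varepsilon)$.
>
> **While** $U>\varepsilon$:
>
> 1. Set $\tau=U/(6N^2)$. Apply Lemma 4.3 to $\mathcal L$, obtaining $\hat x$.
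> 2. For all $i,j$ and $0\le p,p'\le K$, apply it to $\{k\in\mathcal L:k_i\ge p,\ k_j\le p'\}$. Reject $(i,p,j,p')$ if this set is empty or the returned point has $F(x)>F(\hat x)+\tau$.
> 3. For each rejected quadruple, add the implication $k_i\ge p\Rightarrow k_j\ge p'+1$. Replace $U$ by $U/2$.
>
> **Return** the last $\hat x$.

### C. Convergence theory

**Theorem 4.1.** *Let $A^TA$ be balanced, and let $y$ and $a,\lambda>0$ be arbitrary.*

1. *Algorithm 1 returns an $\varepsilon$-minimizer of (1.1) in polynomial time.*

*Suppose also that $A$ has independent columns.*

2. *All thresholds $t_i^\pm$ can be computed to accuracy $\varepsilon$ in polynomial time.*
3. *Given rational $t$ and $0<\delta\le1$ with $\mathrm{dist}(t,\Theta)\ge2\delta$, the vector $x(t)$ can be computed to accuracy $\varepsilon$ in polynomial time. The dependence on $t$ and $\delta$ is polynomial in their bit lengths.*
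4. *Suppose this distance condition holds at $t=0$, and let $0<\mu<\|A\|^{-2}$ be rational. One can compute, in time polynomial in the bit lengths of the data, $\delta$ and $\mu$, an initial vector from which DFA converges linearly to the global minimizer.*

*Proof.* 1) Fix a minimizer $k^*$ of $v$. We show that $k^*\in\mathcal L$ and $v\le U$ on $\mathcal L$ at the start of every round. Both statements hold initially. During a round, (4.1) gives $v(k^*)\le\tau$, so $E(\hat x)\le2\tau$.

If a set in step 2 contains $k^*$, the returned point has $E(x)\le v(k^*)+\tau\le E(\hat x)+\tau$. Its quadruple is not rejected. Thus $k^*$ survives.

Let $k$ be any survivor. None of the quadruples $(i,k_i,j,k_j)$ was rejected. Hence there are indices $k^{ij}$ with

$$k_i^{ij}\ge k_i,\qquad k_j^{ij}\le k_j,\qquad v(k^{ij})\le3\tau.$$

The index $\bigwedge_jk^{ij}$ is at most $k$ and agrees with $k$ in coordinate $i$. Therefore $k=\bigvee_i\bigwedge_jk^{ij}$, and (4.2) gives

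$$v(k)\le3N^2\tau=U/2.$$

This completes the induction.

In the last round $U\le2\varepsilon$, so $E(\hat x)\le\varepsilon$. There are polynomially many rounds, each with $N^2(K+1)^2+1$ calls to Lemma 4.3. All values and gradients of $F$ at rational points are evaluated exactly.

2) The function $F_t$ corresponds to the rational data $y+tAQ^{-1}\mathbf 1$. For a tolerance $\eta>0$, compute an $\eta^2/(3q)$-minimizer $\tilde x$ of $F_t$. Compare it with minimizers at $t\pm\eta$, using Lemmas 3.2 and 3.3(1):

$$t\le t_i^+-2\eta\ \Rightarrow\ \tilde x_i\le\frac{\eta}{3q},\qquad t\ge t_i^++2\eta\ \Rightarrow\ \tilde x_i\ge\frac{2\eta}{3q}.$$

Bisect $[-T,T]$ using the test $\tilde x_i>\eta/(2q)$. The current interval always lies within distance $2\eta$ of $t_i^+$. Take $\eta=\varepsilon/3$ and stop at length $\eta$. The threshold $t_i^-$ is treated symmetrically.

3) Use part 1 and Lemma 3.3(3) with $s\le\min(\delta,\varepsilon/\Lambda)$. Such an $s$ can be chosen of polynomial bit length.

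4) Write $x^*=x(0)$, with support $S$, and take $\gamma$ from Lemma 3.3. Choose $\eta>0$ of polynomial bit length such that

$$\eta<\delta/q,\qquad 6c\eta/a^4\le\gamma/2,\qquad \eta\big(2/\mu+\|Q\|_{\infty\to\infty}+2c/a^3\big)<\delta.$$

Start DFA at an $s^2$-minimizer with $s\le\min(\delta,\eta/\Lambda)$. Since $F$ does not increase, Lemma 3.3(3) gives $\|x^n-x^*\|_\infty\le\eta$ for all $n$.

Every nonzero entry of $x^{n+1}$ satisfies

$$(x_i^{n+1}-x_i^n)/\mu+\lambda\rho_a'(x_i^{n+1})=(b-Qx^n)_i.\tag{4.3}$$

For $i\notin S$, the left side would have modulus at least $c/a^2-2c\eta/a^3-2\eta/\mu$. By Lemma 3.3(2), the right side has modulus at most $c/a^2-\delta+\eta\|Q\|_{\infty\to\infty}$, which is smaller. So $x^n$ has the signs of $x^*$ for $n\ge1$.

Put $h^n=(x^n-x^*)_S$ and $W=I-\mu Q_{SS}$, so that $0\prec W\preceq I$. Subtracting (2.2) from (4.3) gives

$$(W+\mu\bar H)h^{n+1}=Wh^n\qquad(n\ge1),$$

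where $\bar H$ is the average of $H$ on the segment $[x^*,x^{n+1}]$. Since $|\lambda\rho_a'''|\le6c/a^4$, we have $\bar H\succeq\frac\gamma2I$. Taking the inner product with $h^{n+1}$ yields

$$\|h^{n+1}\|_W\le(1+\mu\gamma/2)^{-1}\|h^n\|_W.\qquad∎$$

**Remark 4.1.** The minimizer can jump at a threshold, already when $N=1$. If $0$ is too close to $\Theta$, part 2 finds a point $|t|\le\varepsilon$ whose distance from $\Theta$ is at least of order $\varepsilon/N$. Part 3 then approximates the exact minimizer for data perturbed by at most $\varepsilon$ in each entry of $b$. Part 1 needs no such perturbation.

## V. Limits of Exact Thresholding

The representation (3.1) is implicit when $Q$ is not diagonal. No formula of Cardano's kind can replace it.

**Theorem 5.1.** *Fix $a,\lambda>0$ and $Q\succ0$ with connected graph and $N\ge2$. On a nonempty open set of vectors $b$, the minimizer of $F$ is unique and is an algebraic function of $b$. Its degree over $\mathbb C(b)$ is $3^N$, and its Galois group is $S_{3^N}$.*

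*Consequently, for any $Q\succ0$, the minimizer is given piecewise by radicals in $b$ if and only if $Q$ is diagonal.*

The sign condition in Theorem 4.1 does not tolerate even one exception.

**Theorem 5.2.** *Fix $0<\theta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds an $\varepsilon$-minimizer of (1.1) on all instances in which $\|A^TA-I\|\le\theta$ and exactly one pair of distinct columns has positive inner product.*

The proofs are in Appendices A and B.

## VI. Conclusion

Exact TL1 thresholding extends from orthogonal columns to balanced Gram matrices, for all penalty parameters. Formulas in radicals are lost as soon as two columns interact, but the threshold structure and polynomial time evaluation remain.

The polynomial has high degree, and we make no claim about practical speed. Typical Gaussian sensing matrices are not balanced, so for them the new operator enters only through Corollary 3.1. Faster evaluation on paths and grids would be a useful next step.

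## Appendix A: Proof of Theorem 5.1

Let $b=Q\bar x$, with all entries of $\bar x$ sufficiently large. By (2.3), every minimizer lies in a ball of fixed radius about $\bar x$. On this ball all entries are positive and $H\succ0$. The minimizer is thus unique, and $u=x+a\mathbf 1$ solves

$$\Phi(u):=Qu+cu^{-2}=\beta:=b+aQ\mathbf 1.$$

Powers and products of vectors are taken entrywise.

**1) Degree.** The equations are the cubics $u_i^2((Qu)_i-\beta_i)+c=0$. Their leading forms have no common nonzero complex root, because all principal minors of $Q$ are nonzero. By Bézout's theorem, $\Phi:(\mathbb C^*)^N\to\mathbb C^N$ is a finite map of degree $3^N$.

Its Galois group equals its monodromy group [18], which is transitive because the domain is irreducible. Let $\Sigma=\{\det\Phi'=0\}$ and $\Delta=\Phi(\Sigma)$. Since $\mathbb C^N$ is simply connected, the group is generated by loops around generic points of the components of $\Delta$. We show that each such loop acts as a transposition.

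**2) Ramification is simple.** We have $\Phi'(u)=Q-2c\,\mathrm{diag}(u^{-3})$. The polynomial $\det(Q-\mathrm{diag}(d))$ has degree one in each $d_i$, so it is square-free. The map $u\mapsto2cu^{-3}$ is locally invertible. Hence $\det\Phi'$ vanishes to first order at generic points of $\Sigma$.

At such points a finite map has the local form $(z_1^e,z_2,\dots,z_N)$, and therefore $e=2$. The range of $\Phi'$ there is the tangent hyperplane of $\Delta$.

**3) Two exceptional sets have dimension at most $N-2$.**

The first consists of those $u$ for which $\Phi'(u)$ has a nonzero kernel vector $h$ with proper support $S$. Then $Q_{S^cS}h_S=0$, and $Q_{S^cS}\ne0$ by connectedness. So the projective class of $h_S$ varies in dimension at most $|S|-2$. It determines $u_S$ up to finitely many choices, through $(Qh)_i=2ch_iu_i^{-3}$. The remaining coordinates add $N-|S|$ dimensions.

The second consists of those $u$ with $\Phi(\omega u)=\Phi(u)$ for some vector $\omega\ne\mathbf 1$ of cube roots of unity. This equation reads

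$$Q\big((\omega-\mathbf 1)u\big)+c(\omega-\mathbf 1)u^{-2}=0.$$

Let $S=\{i:\omega_i\ne1\}$. If $S=\{i\}$, the row of a neighbor of $i$ forces $u_i=0$, which is impossible. If $|S|\ge2$, the rows in $S$ have finitely many solutions $u_S$, by the leading form argument of step 1. This gives the dimension bound.

**4) Conclusion.** Let $u,u'\in\Sigma$ lie over a generic point of $\Delta$. By step 3, neither is exceptional. The symmetric matrices $\Phi'(u)$ and $\Phi'(u')$ have the same range, hence a common kernel vector, and this vector has full support. Subtracting the kernel equations gives $u^3=u'^3$. Since $u$ is outside the second exceptional set, $u=u'$.

Each generator is thus a transposition. A transitive group generated by transpositions is the full symmetric group, and $S_{3^N}$ is not solvable for $N\ge2$.

For a general non-diagonal $Q$, apply this to a connected component with at least two vertices. For diagonal $Q$, the formula of [1] is Cardano's solution by radicals in trigonometric form. ∎

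## Appendix B: Proof of Theorem 5.2

We reduce from Subset Sum, which asks whether $\sum_{j<l}s_j\beta_j=s$ has a solution $\beta\in\{0,1\}^l$. The decreasing gate weights below follow the circuit construction of [19]. The doubling of variables is in the manner of [20].

**1) A quadratic on an orthant.** All variables in this step are nonnegative. Start with a variable $u_0$. A *gate* takes an affine function $\ell$ of earlier variables and introduces two variables $z,z'$, with cost

$$\Gamma=(z-z'-\ell)^2+2zz'=z^2+z'^2-2(z-z')\ell+\ell^2.$$

The cost is nonnegative. It vanishes exactly when $z=\ell_+$ and $z'=(-\ell)_+$.

For $j=l-1,\dots,0$, use three gates to represent

$$r_j=u_0-\sum_{i>j}2^i\beta_i,\qquad \beta_j=(r_j-2^j+1)_+-(r_j-2^j)_+,\qquad \chi_j=|2\beta_j-1|$$

as affine functions of the variables. For an integer $0\le u_0<2^l$, the $\beta_j$ are its binary digits. Number the gate costs $\Gamma_1,\dots,\Gamma_{3l}$ in order, and put

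$$\Gamma_{3l+1}=\sum_j(\chi_j-1)^2+\Big(\sum_js_j\beta_j-s\Big)^2,\qquad p=\sum_{g=1}^{3l+1}\omega^g\Gamma_g.$$

The weight $\omega>0$, of polynomial bit length, is chosen in step 2.

A yes-instance gives a zero of $p$ with entries in $[0,2^l]$. A no-instance gives no zero. A rational quadratic bounded below on an orthant attains its minimum at a point of polynomial bit length [21]. So there is a computable $\varepsilon_0>0$ of polynomial bit length with $\min p\ge\varepsilon_0$ in the no case.

**2) Removing all positive cross terms but one.** Let $u^TPu$ be the quadratic part of $p$. Let $\bar P$ have the same diagonal as $P$ and off-diagonal entries $-|P_{ij}|$. Define $\bar P_g$ from $\Gamma_g$ in the same way.

For $w\ge0$, let $n_g$ be the norm of the two entries belonging to gate $g$, with $n_0=w_0$ and $n_{3l+1}=0$. Young's inequality gives a computable $\kappa\ge1$, of polynomial bit length and independent of $\omega$, such that

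$$w^T\bar P_gw\ge\tfrac12n_g^2-\kappa\sum_{h<g}n_h^2.$$

Take $\omega=1/(4\kappa)$, so that $\kappa\sum_{g>h}\omega^g\le\omega^h/2$. Since $\bar P\ge\sum_g\omega^g\bar P_g$ entrywise, summation gives $w^T\bar Pw\ge-w_0^2/2$. This extends to all real $w$, because $w^T\bar Pw\ge|w|^T\bar P|w|$.

Introduce $x=(x',x'')\in\mathbb R^N$, with $u=(x'-x'')/2$ and $w=(x'+x'')/2$. Define

$$f(x)=p(u)+w^T\bar Pw+w_0^2.$$

On the orthant $O=\{x'\ge0,\ x''\le0\}$ we have $u\geq0$ and $f\ge p(u)$, with equality at $x=(u,-u)$. Hence $\min_Of=\min_{u\ge0}p$.

For $i\ne j$, the cross coefficients of $f$ are $(\pm P_{ij}-|P_{ij}|)/2\le0$. The coefficient of $x_i'x_i''$ is $0$ for $i\neq0$ and $1/2$ for $i=0$.

**3) Embedding in TL1.** Rescale $f$ and $\varepsilon_0$ so that the absolute values of the coefficients of $f$ sum to at most $\theta/8$, and $\varepsilon_0\le1/8$. Let $\sigma$ be the sign vector of $O$. Take $a\ge1$ and $\lambda=a^2/(2(a+1))$. Then

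$$\tilde F(x):=f(x)+\tfrac12\|x\|^2-\tfrac a2\sigma^Tx+\lambda P_a(x)=f(x)+\sum_i\Big[\frac{|x_i|^3}{2(a+|x_i|)}+a(-\sigma_ix_i)_+\Big].$$

Consider a no-instance. If $\|x\|_\infty\le a$, projecting $x$ onto $O$ changes $f$ by at most $\frac a4\sum_i(-\sigma_ix_i)_+$, so $\tilde F(x)\ge\varepsilon_0$. If $\|x\|_\infty>a$, then $\tilde F(x)\ge(\frac14-\frac18)\|x\|_\infty^2\ge\varepsilon_0$.

For a yes-instance, $\min\tilde F\le N8^l/(2a)$. Choose $a$ of polynomial bit length so that this is at most $\varepsilon_0/3$. An $\varepsilon_0/3$-minimizer then decides the instance.

Finally, $Q=I+\nabla^2f$ has the required sign pattern and satisfies $\|Q-I\|\le\theta$. It is diagonally dominant, hence a nonnegative rational combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. Each weight $n/d=nd/d^2$ is a sum of polynomially many rational squares, by binary expansion of $nd$. This gives a rational $A$ with $A^TA=Q$.

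If $-b^Tx$ is the linear term of the quadratic part of $\tilde F$, take $y=AQ^{-1}b$. Then $C-\tilde F$ is constant. ∎
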